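# Minimax Optimal Memory–Regret Tradeoff for Online Learning under Sub-Gradient Observation Failures with Unknown Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization when sub-gradients are revealed only at the times of a renewal process. The gaps between observations take values in $\{1,\dots,m\}$, each with probability at least $1/(2m)$. Gokcesu and Kozat showed that a learner who is told the observation probabilities attains regret $O(\sqrt{mT})$ while storing a constant number of vectors. For unknown probabilities, they proposed a blind algorithm that stores a histogram of the gaps. We prove that a blind learner cannot have both this regret and small memory. With $s$ bits, every blind learner has regret $\Omega\big(m\sqrt{T/(s+\log T)}\big)$, even for linear losses on an interval. For such losses we also give a matching algorithm. If $T\ge m^5$, $s\ge C_0\log^2T$, and the losses do not react to the learner's decisions, the minimax regret is $\Theta\big(m\sqrt{T/\min\{s,m\}}\big)$. For general convex losses in fixed dimension and fully adaptive environments, we match the lower bound at both ends of the memory range, up to logarithmic factors.

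## I. Introduction

When feedback is lost at random, the usual remedy is to divide each observed sub-gradient by the probability $p_t$ of observing it. Gokcesu and Kozat [1, Corollary 4] showed that projected sub-gradient descent then has expected regret $O\big(D(\mathbb E\sum_t\|g_t\|^2/p_t)^{1/2}\big)$ on a set of diameter $D$. This method stores only its iterate and a step size.

The probabilities, however, are often unknown and depend on how long the current outage has lasted. For this case, [1, Section VII] gives a blind algorithm that estimates $p_t$ from a histogram with one entry per gap length. It is proposed for every shift-invariant observation law [1, Remark 6] and is supported by experiments, without a regret bound. This leaves the question of whether a blind learner can match the informed one in both regret and memory.

We show that it cannot, and we determine how much regret each amount of memory forces.

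### A. Prior Art and Comparisons

Unknown observation probabilities have been handled in online learning by carrying the last observation forward [2] and by plug-in estimates [3]. Their cost in samples, when there are many strata, is studied in [4]. These methods keep a record for each action or stratum, and memory is not constrained.

Memory lower bounds are known for prediction with expert advice [5], [6], for convex optimization [7], and for Gaussian mean testing with data missing not at random [8]. There, the difficulty grows with the number of experts or the dimension. Our hard instance is one-dimensional, equivalent to two experts, so its memory requirement comes entirely from the observation process.

The closest techniques come from inference on data streams. Our gap laws are Paninski's paired perturbations of the uniform law [9]. Diakonikolas et al. [10] used them to prove that testing uniformity with $s$ bits takes $\Omega(m/(s\varepsilon^2))$ samples. Their proof compares with the uniform law, under which samples say nothing about the perturbation. Our two hypotheses share the same perturbed law, which the learner samples throughout, so a different argument is needed. A lower bound of similar shape for entropy estimation appears in [11], along with a marking device similar to the one in Section V-B. We use the bound of Barnes, Han and Özgür [12] on the Fisher information of a finite message; see [13] for another streaming use of Fisher information.

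Our algorithms combine the carry-forward rule of [2] with augmented inverse probability weighting [14], using stale sub-gradients as in SAGA [15].

### B. Contributions

- We prove that every blind learner with $s$ bits has regret $\Omega\big(m\sqrt{T/(s+\log T)}\big)$ for $T\ge m^2$. The guarantee of [1] therefore requires $s+\log T=\Omega(m)$, whereas $O(\log T)$ bits suffice in one dimension when the probabilities are known.
- We match this bound up to a constant factor for linear losses on an interval that do not react to the learner's decisions.
- For general convex losses in fixed dimension and fully adaptive environments, we give blind learners with regret $O(D\sqrt{mT})$ using $O(m\log T)$ bits, and with regret $O(Dm\sqrt T)$ using $O(\log^2T)$ bits.

In terms of the observation rate $p\asymp1/m$, a blind learner with polylogarithmic memory pays about $\sqrt T/p$ instead of $\sqrt{T/p}$.

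### C. Organization

Section II defines the model. Section III analyzes descent with a table of stale sub-gradients, and Section IV compresses the table. Section V, which can be read directly after Section II, proves the lower bound and concludes minimax optimality. Section VI states what remains open.

## II. Problem Formulation and Notation

Let $\mathcal K\subset\mathbb R^N$ be closed and convex with diameter $D$. In round $t\le T$, the learner picks $w_t\in\mathcal K$. The environment picks a convex function $f_t$ and a sub-gradient $g_t\in\partial f_t(w_t)$ with $\|g_t\|\le1$. The regret is

$$R_T=\sum_{t=1}^Tf_t(w_t)-\inf_{w\in\mathcal K}\sum_{t=1}^Tf_t(w).$$

**Observations.** Fix an even $m\ge2$ and write $[m]=\{1,\dots,m\}$. Let $\mathcal P_m$ be the set of laws on $[m]$ that give every point mass at least $1/(2m)$. Time is divided into *cycles* whose lengths $X_1,X_2,\dots$ are i.i.d. with law $P\in\mathcal P_m$, independently of the coins of both players. The learner sees $g_t$ only at the end of the last round of a cycle.

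Let $O_t$ be the indicator of an observation in round $t$. The *age* $x_t\in[m]$ is the position of round $t$ in its cycle. The conditional observation probability is $p_t=1/\theta(x_t)$, where

$$\theta(x)=\frac{P(X\ge x)}{P(X=x)}\in[1,2m].$$

Thus the guarantee of [1] for known probabilities is $O(D\sqrt{mT})$.

**Environments.** The environment knows $P$. A *non-reactive* environment chooses $f_t$ using $O_1,\dots,O_{t-1}$ and its own coins. A *reactive* one may also use $w_1,\dots,w_t$. Let $\mathbb E_t$ condition on the past and on $(w_t,f_t,g_t)$. In both cases, $\mathbb E_tO_t=p_t$.

**Learners.** An *$s$-bit blind learner* knows $m$, $T$ and $\mathcal K$, but not $P$. Between rounds it keeps one of $2^s$ states. Its decision is any function of $t$, its state and fresh coins. Its next state may also depend on the feedback of the round. Our lower bound holds even if the learner can reread all its coins for free.

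We write $R^*(T,m,s)$ for the minimax expected regret of such learners over $P\in\mathcal P_m$ and non-reactive environments, when $\mathcal K=[-1,1]$ and $f_t(w)=g_tw$. All implied constants are absolute, and $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$.

## III. Online Gradient Descent with Stale Sub-Gradients

Fix $q\in\{1,m\}$. Using a fresh coin, let $\tilde g_t$ equal $qg_t$ with probability $1/q$ and $0$ otherwise. Keep a table $\nu_t(x)$, $x\in[m]$, which is initially zero. When $O_t=1$, set $\nu_{t+1}(x_t)=\tilde g_t$. Entries are otherwise unchanged. Define

$$L_t=\sum_{\tau<t}\nu_\tau(x_\tau),\qquad H_t=L_t+\sum_{x=1}^m\theta(x)\nu_t(x),\qquad d_t=H_{t+1}-H_t .$$

The unknown $\theta$ enters $H_t$ only through the current table, so errors in $\theta$ do not accumulate over time.

**Lemma 1.** *We have $\mathbb E_td_t=g_t$, $\ \mathbb E\|d_t\|^2\le8mq$, and $\mathbb E\|\nu_t(x)\|\le1$.*

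*Proof.* By definition,

$$d_t=\big(1-\theta(x_t)O_t\big)\nu_t(x_t)+\theta(x_t)O_t\tilde g_t,$$

which gives the first claim. Given all cycle lengths, each table entry has norm at most $q$ and is nonzero with probability at most $1/q$. This gives the third claim, and also

$$\mathbb E\|d_t\|^2\le2\,\mathbb E\big[(\theta(x_t)-1)\|\nu_t(x_t)\|^2\big]+2q\,\mathbb E\,\theta(x_t)\le8mq.\qquad\blacksquare$$

To estimate $\theta(x)$, let $\hat\theta_t(x)=0$ until $m^2$ observations have been made at age $x$. From then on, let $\hat\theta_t(x)$ be the number of rounds of age $x$ that those observations took, divided by $m^2$.

**Lemma 2.** *We have $\mathbb E\,\hat\theta_t(x)^2\le5m^2$. If $T\ge m^5$, then*

$$\sum_{t\le T}\sum_x\mathbb E|\hat\theta_t(x)-\theta(x)|\le6mT.$$

*Proof.* The final estimate is an average of $m^2$ independent geometric variables of mean $\theta(x)$. Its variance is at most $\theta(x)^2/m^2\le4$, which gives the first claim. The expected wait for it is at most $2m^3$ cycles, hence at most $2m^4$ rounds, during which the error is at most $2m$. The double sum is therefore at most $m(2T+4m^5)$. $\blacksquare$

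**Theorem 1.** *Let $T\ge m^5$, and play $w_t=\operatorname{Proj}_{\mathcal K}(w_1-\eta\hat H_t)$ with $\eta=D/\sqrt{mqT}$. The following hold for every $P\in\mathcal P_m$ and every reactive environment.*

*(a) With $q=1$ and $\hat H_t=L_t+\sum_x\hat\theta_t(x)\nu_t(x)$, we have $\mathbb ER_T=O(D\sqrt{mT})$. This can be achieved with $O(mN\log(NT))$ bits.*

*(b) With $q=m$ and $\hat H_t=L_t$, we have $\mathbb ER_T=O(Dm\sqrt T)$. This can be achieved with $O(N\log(NT)\log T)$ bits.*

*Proof.* Put $w_t'=\operatorname{Proj}_{\mathcal K}(w_1-\eta H_t)$. The dual averaging bound [16] states that, for any vectors $d_t$ and any $w\in\mathcal K$,

$$\sum_t\langle d_t,w'_t-w\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|d_t\|^2 .$$

Since projection is non-expansive and $f_t$ is convex,

$$R_T\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|d_t\|^2+\eta\sum_t\|\hat H_t-H_t\|+\sum_t\langle g_t-d_t,w_t'-w_1\rangle+D\Big\|\sum_t(g_t-d_t)\Big\|.$$

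By Lemma 1, the fourth term has mean zero and the fifth has mean at most $D\sqrt{8mqT}$. The sum $\sum_t\mathbb E\|\hat H_t-H_t\|$ is at most $6mT$ in case (a), by Lemma 2, and at most $2m^2T$ in case (b), by Lemma 1. Hence $\mathbb ER_T=O(D\sqrt{mqT})$.

For the memory bounds, round each coordinate of $g_t$ toward zero to a multiple of $1/(NT)$. This adds at most $D$ to the bound, and each stored vector then takes $O(N\log(NT))$ bits.

In case (b), store only the nonzero entries. At any time, there are $r$ or more of them with probability at most $\binom mrm^{-r}\le1/r!$. Choose $r=O(\log T)$ with $r!\ge T^2$, and stop updating if this number is reached. That event has probability at most $1/T$, so it adds $O(D)$. $\blacksquare$

*Remark 1.* If $p_t$ is revealed, the same proof applies to $H_t=\sum_{\tau<t}O_\tau g_\tau/p_\tau$, with $\hat H_t$ the sum of the rounded terms. It gives regret $O(D\sqrt{mT})$ with $O(N\log(NT))$ bits.

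## IV. Learning with a Compressed Table

In this section, $\mathcal K=[-1,1]$, the losses are linear, the environment is non-reactive, and $T\ge m^5$.

We may assume $g_t\in\{-1,1\}$. Indeed, replace each $g_t$ by an independent sign with mean $g_t$, which the learner can simulate on observed rounds. This preserves $\mathbb E\sum_tg_tw_t$ and, by Jensen's inequality, does not decrease $\mathbb E|\sum_tg_t|$.

Let $\mathcal E$ be the $\sigma$-field generated by all these signs and all cycle lengths. It is independent of the learner's remaining coins. The quantities $\nu_t,L_t,H_t,d_t,\hat\theta_t$ are those of Section III with $q=1$, and they are $\mathcal E$-measurable.

### A. The Algorithm

Fix $\kappa\in[m]$ and a prime $Q\in[m,2m]$. Set

$$J=\lceil4\ln T\rceil,\qquad\kappa_j=\Big\lceil\frac{\kappa}{(j+1)^2}\Big\rceil\quad(0\le j\le J),\qquad\eta=\frac1m\sqrt{\frac\kappa T}.$$

An *epoch* consists of $m$ consecutive cycles.

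**Alg. 1: Blind Descent with a Compressed Table**

1. At the start, draw $Y$ uniformly from $[m]$. Maintain $\nu_t(Y)$ and $\hat\theta_t(Y)$.
2. At the start of epoch $\ell$, draw a uniformly random affine bijection $\pi_\ell$ of $\mathbb Z_Q=\{0,\dots,Q-1\}$. Let $A_{\ell,j}=\{x\in[m]:\pi_\ell(x)<\kappa_j\}$.
3. Consider an entry $\nu(x)$ written in epoch $\ell$ and not yet overwritten. Retain it during epoch $\ell+j$ if and only if $j\le J$ and $x\in A_{\ell,j}$. Call $j$ its *lag*.
4. In round $t$, play $w_t=-\tanh(\eta\hat H_t)$, where $\hat H_t=\hat L_t+m\,\hat\theta_t(Y)\nu_t(Y)$ and $\hat L_1=0$.
5. If $\nu_t(x_t)$ is retained with lag $j$, set $\hat L_{t+1}=\hat L_t+(Q/\kappa_j)\nu_t(x_t)$. Otherwise set $\hat L_{t+1}=\hat L_t$.

The sets $A_{\ell,j}$ decrease in $j$, so Step 3 can be carried out online. The entries of lag $j$ are kept in $\kappa_j$ ternary cells, addressed by $\pi_\ell(x)$. There are at most $2\kappa+J+1$ cells in total. The learner also stores $J+1$ affine maps, one integer sum per lag to represent $\hat L_t$, and $O(1)$ counters. It therefore uses $4\kappa+O(\log^2T)$ bits.

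### B. Regret Guarantee

The estimate $\hat H_t$ has an error $S_t$ that accumulates, a transient centered error $U_t$, and a bias $B_t$. The transient error will affect the regret only at second order, which is why the single age $Y$ suffices.

**Lemma 3.** *For $t\le T$, we can write $\hat H_t=H_t+S_t+U_t+B_t$ so that, given $\mathcal E$:*

- *$B_t$ is deterministic;*
- *$S_1=0$, and $(S_t)$ has independent centered increments;*
- *$U_t$ is centered and independent of $S_t$.*

*Moreover,*

$$\mathbb ES_T^2=O\Big(\frac{m^2T}\kappa\Big),\qquad\sum_{t\le T}\mathbb EU_t^2=O\Big(m^4T\Big(1+\frac J\kappa\Big)\Big),\qquad\sum_{t\le T}\mathbb E|B_t|=O(mT).$$

*Proof.* Let $C_{\ell,j,t}(x)$ be the sum of $\nu_\tau(x)$ over those rounds $\tau<t$ of epoch $\ell+j$ in which $x_\tau=x$ and the entry $\nu_\tau(x)$ dates from epoch $\ell$. Then $L_t=\sum_{\ell,j,x}C_{\ell,j,t}(x)$.

Let $I_{\ell,j}(x)$ indicate that no cycle in epochs $\ell+1,\dots,\ell+j-1$ has length $x$. A cycle visits each age at most once, so

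$$|C_{\ell,j,t}(x)|\le mI_{\ell,j}(x),\qquad\mathbb EI_{\ell,j}(x)\le e^{-(j-1)/2}.\tag{1}$$

Define

$$\zeta_{\ell,t}=\sum_{j=0}^J\sum_x\Big(\frac Q{\kappa_j}\mathbf 1\{x\in A_{\ell,j}\}-1\Big)C_{\ell,j,t}(x).$$

Given $\mathcal E$, this variable is centered and depends only on $\pi_\ell$.

The map $\pi_\ell$ sends two distinct points to a uniform pair of distinct points. Hence, for fixed $j$, the coefficients in parentheses have variance $Q/\kappa_j-1$, and all their pairwise covariances equal one number in $[-1,0]$. The inner sum therefore has conditional variance at most $(Q/\kappa_j)\sum_xC_{\ell,j,t}(x)^2$. By (1) and Minkowski's inequality,

$$\mathbb E[\zeta_{\ell,t}^2\mid\mathcal E]^{1/2}\le v_\ell:=m\sum_{j=0}^J\Big(\frac Q{\kappa_j}\sum_xI_{\ell,j}(x)\Big)^{1/2},$$

$$\|v_\ell\|_{L^2}\le m^2\sqrt{2/\kappa}\,\sum_{j\ge0}(j+1)e^{-(j-1)/4}=O(m^2/\sqrt\kappa).$$

Let $\ell(t)$ be the epoch of round $t$. Since $\mathbb EX_1\ge m/4$, Wald's identity gives $\mathbb E\,\ell(T)=O(T/m^2)$. The event $\{\ell\le\ell(T)\}$ depends only on epochs before $\ell$, while $v_\ell$ depends only on epochs after $\ell$. Hence

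$$\mathbb E\sum_{\ell\le\ell(T)}v_\ell^2=O(m^2T/\kappa).\tag{2}$$

The decomposition holds with

$$S_t=\sum_{\ell<\ell(t)-J}\zeta_{\ell,t},$$

$$U_t=\sum_{\ell(t)-J\le\ell\le\ell(t)}\zeta_{\ell,t}+m\hat\theta_t(Y)\nu_t(Y)-\sum_x\hat\theta_t(x)\nu_t(x),$$

$$B_t=\sum_x\big(\hat\theta_t(x)-\theta(x)\big)\nu_t(x)-\sum_{\ell\le T}\sum_{j>J}\sum_xC_{\ell,j,t}(x).$$

A term $\zeta_{\ell,t}$ no longer changes once it enters $S_t$, and $S_t$ and $U_t$ use disjoint sets of coins. This proves the three structural claims, and (2) bounds $\mathbb ES_T^2$.

Each $\ell$ contributes to $U_t$ for at most $(J+1)m^2$ rounds. The part involving $Y$ has second moment at most $5m^4$, by Lemma 2. Together with (2), this bounds $\sum_t\mathbb EU_t^2$.

Lemma 2 handles the first sum in $B_t$. By (1), the second has expected absolute value at most $3Tm^2e^{-J/2}\le3$. $\blacksquare$

**Theorem 2.** *In the setting of this section, Alg. 1 satisfies $\mathbb ER_T=O\big(m\sqrt{T/\kappa}\big)$ for every $P\in\mathcal P_m$.*

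*Proof.* Let $\Phi(h)=\eta^{-1}\ln\cosh(\eta h)$. Then $w_t=-\Phi'(\hat H_t)$, and

$$0\le\Phi''\le\eta,\qquad|\Phi'''|\le\eta^2,\qquad\Phi(h)\ge|h|-1/\eta .$$

Put $w'_t=-\Phi'(H_t+S_t)$. Removing $B_t$ from $\hat H_t$ changes the decision by at most $\eta|B_t|$. Now expand in $U_t$. By Lemma 3, the first-order term has mean zero given $\mathcal E$. Since $g_t$ is $\mathcal E$-measurable,

$$\mathbb E\,g_t(w_t-w_t')\le\eta\,\mathbb E|B_t|+\tfrac12\eta^2\,\mathbb EU_t^2.\tag{3}$$

The smoothness of $\Phi$ gives

$$w_t'd_t\le\Phi(H_t+S_t)-\Phi(H_{t+1}+S_t)+\tfrac\eta2d_t^2,$$

and, for $t<T$,

$$\mathbb E\,\Phi(H_{t+1}+S_{t+1})\le\mathbb E\,\Phi(H_{t+1}+S_t)+\tfrac\eta2\mathbb E(S_{t+1}-S_t)^2 .$$

The value $w'_t$ is determined before round $t$, so $\mathbb E\,w'_td_t=\mathbb E\,w'_tg_t$. Summing over $t$,

$$\mathbb E\sum_tg_tw_t'\le-\mathbb E\,\Phi(H_{T+1}+S_T)+4\eta mT+\tfrac\eta2\mathbb ES_T^2.\tag{4}$$

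Jensen's inequality and Lemma 1 give

$$\mathbb E\,\Phi(H_{T+1}+S_T)\ge\mathbb E|H_{T+1}|-\frac1\eta\ge\mathbb E\Big|\sum_tg_t\Big|-\sqrt{8mT}-\frac1\eta .$$

Since $R_T=\sum_tg_tw_t+|\sum_tg_t|$, combining this with (3), (4) and Lemma 3 yields

$$\mathbb ER_T=O\Big(\frac1\eta+\sqrt{mT}+\frac{\eta m^2T}\kappa+\eta^2m^4T\Big(1+\frac J\kappa\Big)\Big)=O\Big(m\sqrt{T/\kappa}+m^2(\kappa+J)\Big).$$

Finally, $T\ge m^5$ implies $\kappa+J=O(T^{1/5})$ and $m^2T^{1/5}\le\sqrt{mT}\le m\sqrt{T/\kappa}$. $\blacksquare$

## V. Minimax Regret Lower-Bound under Limited Memory

### A. The Hard Instance

Let $T\ge m^2$, $n=m/2$ and $K=\lfloor T/m\rfloor$. Identify the ages $2y-1$ and $2y$ with $(y,-1)$ and $(y,+1)$, and call them *pair* $y\in[n]$. Draw $a$ uniformly from $\{-1,1\}^n$ and use the gap law

$$P_a\big(X=(y,\epsilon)\big)=\frac{1+\epsilon a_y/2}{m},$$

which belongs to $\mathcal P_m$. Write $X_k=(y_k,\epsilon_k)$. The $y_k$ are i.i.d. uniform and independent of $a$.

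Group the cycles into *blocks* of $n$. Pair $y$ is *fresh* in cycle $k$ if no earlier cycle of the same block ended in that pair. Define

$$c_k(y,\epsilon)=\big(\epsilon a_y-\tfrac12\big)\,\mathbf 1\{y\text{ is fresh in cycle }k\}.$$

The environment has a parameter $\gamma\in(-1/3,1/3)$. At age $x$ of cycle $k\le K$, the gradient is an independent sign with mean $\gamma c_k(x)$. Cycle $K$ always ends by round $T$, and all later gradients are zero.

The observed gradients average to zero for every $\gamma$, because $\mathbb E\,\epsilon_ka_{y_k}=1/2$. Over the two ages of a fresh pair, however, the gradient means average to $-\gamma/2$. To detect this drift, the learner must relate the gradient seen at an age to how often cycles end at that age.

Fix all coins of the learner. Let $M_k$ consist of its state and the time at the end of cycle $k\le K$. Then $M_k$ takes at most $e^b$ values, where

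$$b=s\ln2+\ln(T+1)\ge1 .$$

If $\xi_k$ is the gradient observed in cycle $k$, then $M_k$ is a function of $(M_{k-1},X_k,\xi_k)$. The decision at age $x$ of cycle $k$ is a function $w(M_{k-1},x)$.

### B. Information Retained from One Block

We first generate the $\xi_k$ in a convenient way. Give cycle $k$ a *mark* $\omega_k$. With probability $1/2$, the mark is $0$. Otherwise it is a sign with mean $2\gamma c_k(X_k)$. Let

$$\mathcal G=\sigma\big(a,(X_k,\omega_k)_{k\le K}\big),$$

and let $\rho_1,\dots,\rho_K$ be i.i.d. uniform signs independent of $\mathcal G$. Set $\xi_k=\omega_k$ if $\omega_k\ne0$, and $\xi_k=\rho_k$ otherwise. This produces the correct law.

Giving $\rho_k$ the mean $2\delta c_k(X_k)$ whenever $\omega_k=0$ would produce the law with parameter $\gamma+\delta$. For the first $k$ cycles, the likelihood ratio of this change is $\prod_{i\le k}(1+2\delta z_i)$, where

$$z_i=c_i(X_i)\,\mathbf 1\{\omega_i=0\}\,\rho_i .$$

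Hence, for every function $h$ of $(a,X_1,\dots,X_k,M_k)$,

$$\frac{d}{d\gamma}\mathbb E_\gamma h=2\,\mathbb E_\gamma\Big[h\sum_{i\le k}z_i\Big].\tag{5}$$

The sum of the $z_i$ over a block has variance of order $n$. We will show that only $O(b)$ of this variance passes through the memory. We need the following lemma. Part (i) is essentially the bound of [12], and part (ii) uses the Gaussian linearization of [17].

**Lemma 4.** *Let $Z$ have independent centered coordinates, each lying in an interval of length $2$. Let $W$ take at most $e^b$ values, with arbitrary dependence on $Z$.*

*(i) $\mathbb E\|\mathbb E[Z\mid W]\|^2\le2b$.*

*(ii) If the matrices $\Gamma(v)$ satisfy $0\preceq\Gamma(v)\preceq I$ and $\operatorname{tr}\Gamma(v)\le2b$ for every value $v$ of $W$, then $\mathbb E\,Z^\top\Gamma(W)Z\le8b$.*

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{\langle\lambda,Z\rangle}\le e^{\|\lambda\|^2/2}$ for every $\lambda$.

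For (i), take $\lambda=\mathbb E[Z\mid W=v]$. Jensen's inequality gives $\Pr(W=v)e^{\|\lambda\|^2}\le e^{\|\lambda\|^2/2}$, so $\|\lambda\|^2\le2\ln(1/\Pr(W=v))$. Average over $v$ and use that the entropy of $W$ is at most $b$.

For (ii), fix $\Gamma=\Gamma(v)$ and let $\chi$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{Z^\top\Gamma Z/4}=\mathbb Ee^{\langle\Gamma^{1/2}\chi,Z\rangle/\sqrt2}\le\mathbb Ee^{\chi^\top\Gamma\chi/4}=\det(I-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2}\le e^b .$$

Summing over $v$ gives $\mathbb Ee^{Z^\top\Gamma(W)Z/4}\le e^{2b}$, and Jensen's inequality finishes the proof. $\blacksquare$

**Lemma 5.** *Consider the first $r\le n$ cycles of a block, all among the first $K$ cycles. Renumber them $1,\dots,r$, and let $u=M_0$ be the state and time at the start of the block. For every $\gamma\in(-1/3,1/3)$,*

$$\Big\|\,\mathbb E\Big[\sum_{i=1}^rz_i\,\Big|\,\mathcal G,u,M_r\Big]\Big\|_{L^2}\le5\sqrt b .$$

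*Proof.* Let $V_j=(X_i,\omega_i)_{1\le i\le j}$ and $\hat a_j=\mathbb E[a\mid V_j]$. This posterior mean uses only the current block and ignores $u$. The likelihood factor of cycle $i$ involves only $a_{y_i}$, so the coordinates of $a$ are independent given $V_j$.

*Step 1: Decomposing the sum.* Define $G_j\in\{0,\pm1\}^n$ as follows. If the first cycle $i$ of the block that ends in pair $y$ satisfies $i\le j$ and $\omega_i=0$, put $G_j(y)=\epsilon_i\rho_i$. Otherwise put $G_j(y)=0$. For such a cycle $i$, we have $\hat a_i(y)=\epsilon_i/2$, and therefore

$$z_i=G_i(y)\big(a_y-\hat a_i(y)\big).$$

All other $z_i$ vanish.

If a later cycle $j$ ends in the same pair, that pair is no longer fresh, so $\omega_j$ carries no information about $a$. By Bayes' rule, the posterior mean $\alpha=\hat a_{j-1}(y)$ then changes by $\phi(\alpha,\epsilon_j)$, where

$$\phi(\alpha,\epsilon)=\frac{\epsilon(1-\alpha^2)}{2+\epsilon\alpha},\qquad|\phi|\le1,\qquad\sum_{\epsilon=\pm1}\Big(1+\frac{\epsilon\alpha}2\Big)\phi(\alpha,\epsilon)=0.\tag{6}$$

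For every $j$, let $\Delta_j$ have entry $\phi(\hat a_{j-1}(y_j),\epsilon_j)$ at coordinate $y_j$ and zeros elsewhere. It agrees with $\hat a_j-\hat a_{j-1}$ on the support of $G_{j-1}$. Telescoping each coordinate gives

$$\sum_{i=1}^rz_i=\langle G_r,a-\hat a_r\rangle+\sum_{j=1}^r\langle G_{j-1},\Delta_j\rangle.\tag{7}$$

*Step 2: Replacing $G_j$ by what is remembered of it.* Define

$$\mu_j=\mathbb E[G_j\mid\mathcal G,u,M_j],\qquad\Gamma_j=\mathbb E[\mu_j\mu_j^\top\mid\mathcal G,u].$$

The pair $(G_j,M_j)$ is a function of $(u,V_j,\rho_1,\dots,\rho_j)$, and these signs are independent of $(\mathcal G,u)$. So $\mu_j$ is a function of $(u,V_j,M_j)$, and $\Gamma_j$ is a function of $(u,V_j)$ alone.

Given $(\mathcal G,u)$, the support of $G_j$ is fixed and its nonzero entries are independent uniform signs. Jensen's inequality and Lemma 4(i) give

$$0\preceq\Gamma_j\preceq I,\qquad\operatorname{tr}\Gamma_j\le2b.\tag{8}$$

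Given $(\mathcal G,u,M_{j-1})$, the variable $M_r$ depends only on $\rho_j,\dots,\rho_r$, which are independent of $G_{j-1}$. Thus

$$\mathbb E[G_{j-1}\mid\mathcal G,u,M_{j-1},M_r]=\mu_{j-1}.$$

The vectors $a-\hat a_r$ and $\Delta_j$ are $\mathcal G$-measurable. Conditioning (7) on $(\mathcal G,u,M_r)$ and using the tower property, we bound the norm in the lemma by

$$\big\|\langle\mu_r,a-\hat a_r\rangle\big\|_{L^2}+\Big\|\sum_{j=1}^r\langle\mu_{j-1},\Delta_j\rangle\Big\|_{L^2}.\tag{9}$$

*Step 3: The first term of (9).* Its square equals $\mathbb E(a-\hat a_r)^\top\Gamma_r(a-\hat a_r)$. Condition on $V_r$, so that $\Gamma_r$ depends only on $u$. By (8), Lemma 4(ii) applies with $Z=a-\hat a_r$ and $W=u$. The first term is therefore at most $\sqrt{8b}$.

*Step 4: The second term of (9).* Let $\mathcal F_j=\sigma(u,V_j,\rho_1,\dots,\rho_j)$ and

$$\tilde a_j=\mathbb E[a\mid\mathcal F_j]=\mathbb E[a\mid u,V_j].$$

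Given $a$ and $\mathcal F_{j-1}$, the gap $X_j$ has law $P_a$. Hence

$$\Pr\big(X_j=(y,\epsilon)\mid\mathcal F_{j-1}\big)=\frac{1+\epsilon\,\tilde a_{j-1}(y)/2}{2n}.$$

The drift $\beta_j=\mathbb E[\Delta_j\mid\mathcal F_{j-1}]$ is thus a function of $(u,V_{j-1})$. By (6),

$$|\beta_j(y)|\le\frac{|\tilde a_{j-1}(y)-\hat a_{j-1}(y)|}{2n}.$$

Lemma 4(i), applied given $V_{j-1}$ with $Z=a-\hat a_{j-1}$ and $W=u$, shows that $\mathbb E\|\tilde a_{j-1}-\hat a_{j-1}\|^2\le2b$. Using $\Gamma_{j-1}\preceq I$,

$$\mathbb E\langle\mu_{j-1},\beta_j\rangle^2=\mathbb E\,\beta_j^\top\Gamma_{j-1}\beta_j\le\mathbb E\|\beta_j\|^2\le\frac b{2n^2}.$$

The sum of these at most $n$ drift terms has $L^2$ norm at most $\sqrt{b/2}$.

The remaining terms $\langle\mu_{j-1},\Delta_j-\beta_j\rangle$ are martingale differences for $(\mathcal F_j)$. Since $y_j$ is uniform given $\mathcal F_{j-1}$, each has second moment at most

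$$\mathbb E\,\mu_{j-1}(y_j)^2=\frac{\mathbb E\operatorname{tr}\Gamma_{j-1}}n\le\frac{2b}n .$$

Their sum has $L^2$ norm at most $\sqrt{2b}$. Altogether, (9) is at most $\sqrt{8b}+\sqrt{b/2}+\sqrt{2b}\le5\sqrt b$. $\blacksquare$

### C. From Blocks to Regret

**Corollary 1.** *Let $k\le K$, and let $h$ be a function of $(a,X_1,\dots,X_k,M_k)$ with $|h|\le1$. For $|\gamma|<1/3$,*

$$\Big|\frac d{d\gamma}\mathbb E_\gamma h\Big|\le20\sqrt{bK/m}.$$

*Proof.* The first $k$ cycles form $\Lambda\le\lceil K/n\rceil\le4K/m$ blocks, the last possibly incomplete. Let $u_0,\dots,u_\Lambda$ be the values of $M$ at their boundaries, so that $u_\Lambda=M_k$. Let $Z_l$ be the sum of the $z_i$ in block $l$.

Given $\mathcal G$, the pair $(Z_l,u_l)$ is a function of $u_{l-1}$ and the signs $\rho_i$ of block $l$. These signs are independent across blocks. Therefore

$$\mathbb E[Z_l\mid\mathcal G,u_0,\dots,u_\Lambda]=\mathbb E[Z_l\mid\mathcal G,u_{l-1},u_l]=:\bar Z_l,\qquad\mathbb E[\bar Z_l\mid\mathcal G,u_0,\dots,u_{l-1}]=0 .$$

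So the $\bar Z_l$ are orthogonal, and the derivative in (5) equals $2\,\mathbb E[h\sum_l\bar Z_l]$. By Cauchy–Schwarz and Lemma 5, its absolute value is at most $10\sqrt{b\Lambda}$. $\blacksquare$

**Theorem 3.** *For every even $m\ge2$, every $T\ge m^2$ and every $s\ge0$,*

$$R^*(T,m,s)\ge\frac m{14000}\sqrt{\frac T{s\ln2+\ln(T+1)}}.$$

*Proof.* Write $\bar F_a(x)=P_a(X\ge x)$. The learner's expected loss in cycle $k$ is $\gamma m\,\mathbb E_\gamma h_k$, where

$$h_k=\frac1m\sum_x\bar F_a(x)\,c_k(x)\,w(M_{k-1},x).$$

Each pair contributes at most $2$ to $\sum_x|c_k(x)|$, so $|h_k|\le1$. Also, $h_k$ is a function of $(a,X_1,\dots,X_{k-1},M_{k-1})$.

Now let $\gamma>0$ and average over the two environments $\pm\gamma$. By Corollary 1, the learner's total expected loss is

$$\frac{\gamma m}2\sum_{k=1}^K\big(\mathbb E_\gamma h_k-\mathbb E_{-\gamma}h_k\big)\ge-20\gamma^2mK\sqrt{bK/m}.\tag{10}$$

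We next compute the loss of a comparator. We have

$$\bar F_a(y,-1)=1-\frac{y-1}n,\qquad\bar F_a(y,+1)=1-\frac{y-1}n-\frac{1-a_y/2}m .$$

Since $\mathbb E(1-a_y/2)(a_y-1/2)=-1$,

$$\mathbb E\sum_{y,\epsilon}\bar F_a(y,\epsilon)\big(\epsilon a_y-\tfrac12\big)=\sum_{y=1}^n\Big(-1+\frac{y-1}n+\frac1m\Big)=-\frac m4 .$$

In a given cycle, every pair is fresh with the same probability, independently of $a$. This probability is at least $(1-1/n)^{n-1}\ge1/e$. Hence

$$\mathbb E\sum_x\bar F_a(x)c_k(x)\le-\frac m{4e}\le-\frac m{11}.$$

In the environment $\pm\gamma$, the fixed decision $\pm1$ thus has expected total loss at most $-\gamma mK/11$. With (10), the averaged regret is at least

$$\gamma mK\Big(\frac1{11}-20\gamma\sqrt{bK/m}\Big).$$

Choose $\gamma=\frac1{440}\sqrt{m/(bK)}$, which is below $1/3$ because $K\ge m$ and $b\ge1$. Since $mK\ge T/2$, the averaged regret is at least

$$\frac m{9680}\sqrt{\frac{mK}b}\ge\frac m{14000}\sqrt{\frac Tb}.$$

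This holds for every fixing of the learner's coins, and hence on average over them. Some fixed $a$ and some fixed sign of $\gamma$ therefore attain the bound. $\blacksquare$

### D. Minimax Optimality of the Tradeoff

**Theorem 4.** *There is an absolute constant $C_0$ such that, for all even $m\ge2$, $T\ge m^5$ and $s\ge C_0\ln^2T$,*

$$R^*(T,m,s)=\Theta\left(m\sqrt{\frac T{\min\{s,m\}}}\right).$$

*Proof.* For the upper bound, apply Theorem 2 with $\kappa=\min\{m,\lfloor s/8\rfloor\}$. If $C_0$ is large enough, Alg. 1 fits in $s$ bits.

For $s\le m$, the lower bound is Theorem 3, since $b=O(s)$.

For $s>m$, we use the construction of [1, Lemma 4]. Take the uniform gap law. Let the gradient be one independent uniform sign $\sigma_k$ throughout cycle $k\le K$, and zero afterwards. The sign is revealed only when its cycle ends, so every learner has expected loss zero. By Jensen's and Khinchin's inequalities,

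$$\mathbb ER_T=\mathbb E\Big|\sum_{k\le K}\sigma_kX_k\Big|\ge\frac m2\sqrt{\frac K2}\ge\frac{\sqrt{mT}}4.\qquad\blacksquare$$

*Remark 2.* Take $m\asymp T^{1/5}$. An informed learner attains regret $O(T^{3/5})$ with $O(\log T)$ bits. For a blind learner, $\Theta(T^{1/5})$ bits are necessary and sufficient for that regret. With $\Theta(\log^2T)$ bits, its minimax regret is $\Theta(T^{7/10}/\log T)$.

*Remark 3.* Theorem 3 extends to any $\mathcal K$, with an extra factor $D/2$, by taking gradients parallel to a diameter. So, for convex losses and reactive environments in fixed dimension, consider the regime in which $m$ is much larger than $\log T$. The memory in Theorem 1(a) is then within a factor $O(\log T)$ of the least possible for its regret. The regret in Theorem 1(b) is within a factor $O(\log T)$ of the least possible for its memory.

## VI. Conclusion

For long enough horizons, the $O(\sqrt{mT})$ regret that [1] obtains from known observation probabilities is also attainable blindly on $\mathcal P_m$. Doing so requires memory of the size of a gap histogram, up to a logarithmic factor. For non-reactive linear losses, using $s<m$ bits multiplies the minimax regret by $\Theta(\sqrt{m/s})$ throughout the range of Theorem 4.

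Three questions remain open. For general convex losses or reactive environments, we match the lower bound only at the two ends of the memory range. Our upper bounds assume $T\ge m^5$, while the lower bound holds from $T\ge m^2$. Finally, our hard gap laws are not mixtures of geometric laws, so the narrower common-prior model of [1] may need less memory.
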